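# UAV Circumnavigation With Noisy Range-Rate Measurements: Exact Wind Threshold, Recurrence Times and Steady-State Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper analyzes the circumnavigation law of Hashemi, Cao, Casbeer and Yin under white range-rate noise and constant wind. For every admissible gain and every positive noise level, we find the exact wind speed at which the law fails. Below this speed the closed loop is exponentially ergodic and reaches every open set of states in a mean time that grows linearly with the initial range, with a coefficient that we determine. At this speed the mean time to reach a bounded set is at least quadratic along one ray. Above it the UAV is almost surely blown away. In still air and for small noise, we also prove exponential concentration at the desired orbit and compute the mean-square errors to leading order. In that setting, for all gains but one, the mean time to reach a noise-sized neighborhood of the orbit grows at most logarithmically as the noise vanishes.

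## I. Introduction

A UAV that has lost satellite navigation may still be able to measure its distance to a target. It is therefore useful to know when range and range rate suffice to hold a circular orbit, and how much noise and wind the resulting loop tolerates.

In [1], Cao et al. gave steering laws based on exact range and range rate, and [2] replaced the range rate by an estimate. In [3], Dong et al. bounded the tracking error for a moving target under sufficient conditions on the gains and the initial range. These guarantees concern noise-free measurements.

The closest work is [4], where Hashemi et al. proposed a bounded law and modeled range-rate noise by a stochastic differential equation (SDE). Their main theorem is a Lyapunov inequality for large gain in still air. From it they deduce a bound on the mean time to reach a set with two components, one near the orbit and one near the target. The journal version [5] adds a mollified control to remove the second component. Moment stability and the analysis of wind are posed as open problems in [4].

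Vehicles with noisy heading also occur in other fields. Exponential ergodicity of the fiber lay-down process is studied in [6], and with a moving belt in [7]. In [8], Goh et al. used a far-field argument and simulations to obtain a critical target speed, a ratio of Bessel functions, for a pursuer that senses the target's direction. The steering laws in these papers differ from the one considered here.

In this paper, we keep the law of [4] and strengthen the recurrence result in three ways. Let $V$ be the airspeed, $k$ the gain, $\sigma$ the noise intensity and $r_d$ the desired radius.

1. We show that a mean recurrence time linear in the initial range holds if and only if the wind is slower than an explicit speed $W_c$. This speed tends to $(\sqrt2-1)V$ as $k\sigma^2/V\to0$ and is asymptotic to $V^2/(k\sigma^2)$ as $k\sigma^2/V\to\infty$.
2. Below $W_c$, we prove exponential ergodicity and recurrence to every nonempty open set, for all $k\ge1/r_d$ and $\sigma>0$. For bounded sets we find the exact leading term of the mean time. This also corrects the time bound of [4], which fails for large noise (Remark 4.7).
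3. In still air and for small $\sigma$, we prove moment bounds of every order. The stationary mean-square range error is $\sigma^2/(2kV)+O(\sigma^3)$.

Sections II and III describe the vehicle and the control. Section IV proves the recurrence result. Section V treats accuracy in still air and a modification for stronger wind. Section VI lists what remains open.

## II. Problem Formulation

Write $e(\alpha)=(\cos\alpha,\sin\alpha)$ and $\mathbb T=\mathbb R/2\pi\mathbb Z$. Place the target at the origin, and let the wind have speed $W\ge0$ and direction $e(0)$. The position $\mathbf x$ and heading $\psi\in\mathbb T$ obey
$$\dot{\mathbf x}=Ve(\psi)+We(0),\qquad \dot\psi=u .$$
Put $\mathbf x=re(\phi)$ and define the bearing $\theta=\pi-\phi+\psi$. Then
$$\dot r=W\cos\phi-V\cos\theta,\qquad r\dot\phi=-W\sin\phi-V\sin\theta .$$
The controller receives $r$ and a noisy value of $\dot r$. In still air the desired clockwise orbit is $(r,\theta)=(r_d,\pi/2)$.

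## III. The Control Algorithm

Fix $k\ge1/r_d$ and set $\rho=kr$, $\rho_d=kr_d$ and $\rho_s=\sqrt{\rho_d^2-1}$. The law of [4] is
$$u=-k\dot r-kVh(\rho),\qquad h(\rho)=\begin{cases}\sqrt{1-\rho_s^2/\rho^2},&\rho\ge\rho_s,\\ -\sqrt{1-\rho^2/\rho_s^2},&\rho<\rho_s,\end{cases}\tag{1}$$
with $h\equiv1$ if $\rho_s=0$. We use the following elementary properties.

- We have $|h|\le1$, and $h=1+O(\rho^{-2})$ at infinity.
- The function $\rho h-1$ has the sign of $\rho-\rho_d$, and its derivative at $\rho_d$ is $\rho_d$.
- The equation $\rho h=-1$ has no root if $\rho_d<\sqrt5$, one double root if $\rho_d=\sqrt5$, and two simple roots if $\rho_d>\sqrt5$. Its roots give unwanted counterclockwise orbits in still air.

## IV. Measurement Error Analysis

### A. SDE Formulation

As in [4], white noise of intensity $\sigma>0$ is added to $\dot r$ in (1). We measure length in units of $1/k$ and time in units of $1/(kV)$, and put
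$$w=\frac WV,\qquad D=\frac{k\sigma^2}{2V}.$$
The state $Z=(X,\psi)\in\mathbb R^2\times\mathbb T$, with $X=k\mathbf x$, satisfies
$$dX=[e(\psi)+we(0)]\,dt,\qquad d\psi=[\cos\theta-w\cos\phi-h(\rho)]\,dt+\sqrt{2D}\,dB.\tag{2}$$
Here $B$ is a standard Brownian motion, and we set $\phi=0$ when $X=0$.

The heading drift is not Lipschitz, but it is bounded and measurable. Girsanov's theorem therefore gives a global weak solution that is unique in law and strong Markov. We write $P_t$ for its transition kernel, $z$ for the initial state, and $\rho_0,\phi_0$ for the initial polar coordinates. Itô's formula applies to functions that are $C^1$ in $X$ and $C^2$ in $\psi$. For $\rho>0$ the generator is
$$\mathcal L=(w\cos\phi-\cos\theta)\partial_\rho+\frac{w\sin\phi+\sin\theta}{\rho}(\partial_\theta-\partial_\phi)+(\cos\theta-w\cos\phi-h)\partial_\theta+D\partial_\theta^2 .\tag{3}$$
The letters $c,C$ denote positive constants that do not depend on the state and may change from line to line.

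**Lemma 4.1.** Let $\Lambda=\{\rho\le R\}$ with $R>0$.

(a) Suppose an open set $O$ contains a state $(x',\psi')$ with $|x'-twe(0)|<t-R$. Then $\inf_{z\in\Lambda}P_t(z,O)>0$.

(b) If $w<1$, then for every large $t$ the measures $P_t(z,\cdot)$, $z\in\Lambda$, dominate a common nonzero measure.

*Proof.* Let $P_t^0$ be the kernel of (2) with the heading drift removed. The reciprocal of the Girsanov density has mean bounded uniformly in $z$. By Cauchy–Schwarz,
$$P_t(z,A)\ge c_tP_t^0(z,A)^2.\tag{4}$$

(a) Every vector of length less than $t$ has the form $\frac t2[e(\psi_1)+e(\psi_2)]$. Approximate this two-valued heading in $L^1$ by a continuous one with the required endpoints. This steers any given $z\in\Lambda$ into $O$ at time $t$. Wiener measure has full support, so $P_t^0(z,O)>0$. This probability is lower semicontinuous in $z$ by Fatou's lemma. Compactness and (4) give the claim.

(b) The field $\partial_\psi$ and its first two brackets with $e(\psi)\cdot\nabla_X$ span the tangent space. By Hörmander's theorem, $P_1^0$ has a jointly continuous density $p^0$. Rigid motions act transitively on states, and the wind only translates the uncontrolled process. Hence for each $z'$ there is a $z''$ with $p^0$ bounded below near $(z'',z')$.

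Cover $\Lambda$ by finitely many such neighborhoods of points $z'$, and apply the proof of (a) to $P^0_{t-1}$. With (4) we obtain, for all large $t$,
$$P_t(z,A)\ge c|A|^2\qquad(z\in\Lambda,\ A\subset\Lambda),$$
where $c$ depends on $t$ and Lebesgue measure is normalized by $|\Lambda|=1$.

Let $p$ be a jointly measurable density of $P_t$. The last bound implies $|\{y\in\Lambda:p(z,y)<c/8\}|\le1/8$ for all $z\in\Lambda$. By Fubini's theorem, the points $y'\in\Lambda$ with $|\{y\in\Lambda:p(y,y')<c/8\}|\le1/4$ form a set of measure at least $1/2$. On this set, the density of $P_{2t}(z,\cdot)$ is at least $\frac12(c/8)^2$ for all $z\in\Lambda$. ∎

### B. Motion Far From the Target

At long range, $\phi$ changes slowly and the bearing is governed by
$$A_a=D\partial_\theta^2+(\cos\theta-a)\partial_\theta,\qquad a=1+w\cos\phi .$$
This elliptic operator on $\mathbb T$ has a unique invariant density, which is positive and smooth in $(a,\theta)$. Let $\zeta_j(a)$ be the invariant mean of $e^{ij\theta}$, and write
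$$\zeta_1(a)=m(a)+i\,n(a).$$
Positivity of the density gives $|\zeta_1|<1$. Define
$$q_j(a)=\prod_{l=1}^j\frac{2l-1}{2l\,(a^2+l^2D^2)},\qquad S(a)=\sum_{j\ge0}q_j(a),\qquad \Omega(a)=\frac a{S(a)},\tag{5}$$
with $q_0=1$. Let $J$ be a random integer taking the value $j$ with probability $q_j/S$, and let $\langle\cdot\rangle$ denote its expectation.

The next lemma restates the classical Bessel-function solution for diffusion in a tilted cosine potential, which goes back to Stratonovich (see [9, Ch. 11]).

**Lemma 4.2.** For every real $a$,
$$m=a-\Omega=a\Pr(J\ge1),\qquad n=D\langle J\rangle>0,\tag{6}$$
$$2D^2\operatorname{Var}J=1-a^2+\Omega^2-n^2.\tag{7}$$

*Proof.* The invariant mean of $A_ae^{ij\theta}$ is zero, so
$$\zeta_{j+1}+\zeta_{j-1}=2(a-ijD)\zeta_j\quad(j\ge1),\qquad\zeta_0=1.\tag{8}$$
Put $\nu=ia/D$. The product formula for modified Bessel functions [10, §10.31] gives, for $x>0$,
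$$|I_\nu(x)|^2=|\Gamma(1+\nu)|^{-2}\sum_{j\ge0}q_j\,(Dx)^{2j}>0.\tag{9}$$
The sequence $y_j=i^jI_{\nu+j}(1/D)$ satisfies the recursion in (8). Thus $\zeta_jy_{j+1}-\zeta_{j+1}y_j$ is constant, and it vanishes because both sequences tend to zero. With $\eta(x)=xI_\nu'(x)/I_\nu(x)$, this gives
$$\zeta_1=y_1/y_0=a+iD\,\eta(1/D).$$

Bessel's equation reads $x\eta'=x^2+\nu^2-\eta^2$. Its imaginary part shows that $|I_\nu|^2\operatorname{Im}\eta$ is constant. Since $\eta(0+)=\nu$, we get $D\operatorname{Im}\eta(1/D)=\Omega$. Logarithmic differentiation of (9) gives $\operatorname{Re}\eta=\langle J\rangle$ and $x\operatorname{Re}\eta'=2\operatorname{Var}J$ at $x=1/D$. This proves (6), and the real part of Bessel's equation gives (7). ∎

**Lemma 4.3.** The following inequalities hold.

(a) $|\zeta_1|\le1/(2D)$, and $|\zeta_1|^2\le m/(2a-m)$ for $a>0$.

(b) $n(1)<1/3$.

(c) $n|n'|<m$ for $a\ge1$.

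(d) $|n'|\le3m$ if $a\ge2/3$ and $D\ge2/5$.

(e) $\Omega(4/3)<1$ if $D\le2/5$.

*Proof.* (a) Multiply (8) by $\bar\zeta_j$, take imaginary parts and sum. The left side telescopes, and
$$n=2D\sum_{j\ge1}j|\zeta_j|^2.\tag{10}$$
Hence $|\zeta_1|\ge n\ge2D|\zeta_1|^2$, which is the first bound. Next, Cauchy–Schwarz gives $\langle J\rangle^2\le\langle J^2\rangle m/a$. By (6) and (7),
$$2an^2/m\le2D^2\langle J^2\rangle=1-2am+|\zeta_1|^2,$$
which rearranges to the second bound.

(b) At $a=1$ we have $0<m<1$, and (a) gives $n^2\le m(1-m)^2/(2-m)$. If $m<2/3$, use $m(1-m)^2\le4/27$ and $2-m>4/3$. If $m\ge2/3$, use $(1-m)^2\le1/9$ and $m<2-m$.

(c) Put $b=a^2+D^2>1$. We have $\partial_a\log q_j=-g(j)$, where $g(j)=\sum_{l=1}^j2a/(a^2+l^2D^2)$ has increments in $[0,2a/b]$. Therefore
$$|n'|=D\,|\operatorname{Cov}(J,g(J))|\le\frac{2aD}b\operatorname{Var}J.$$
Summing $2j(a^2+j^2D^2)q_j=(2j-1)q_{j-1}$ over $j\ge1$ gives
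$$2D^2\langle J^3\rangle=1-2(a^2-1)\langle J\rangle\le1.$$
Expanding $\langle J(J-2\langle J\rangle)^2\rangle\ge0$ gives $4\langle J\rangle\operatorname{Var}J\le\langle J^3\rangle$. Together these yield
$$n|n'|\le\frac a{4b}<\frac a{2b+1}=\frac{aq_1}{1+q_1}\le m.$$

(d) Differentiate (8) in $a$, multiply by $\zeta_j$, and subtract $\zeta_j'$ times (8). Summation gives $\zeta_1'=-2\sum_{j\ge1}\zeta_j^2$. By (10), $|n'|\le n/D=\langle J\rangle$.

In the stated range, (5) gives $q_2/q_1\le3/4$, $q_3/q_2\le1/2$, and $q_j/q_{j-1}\le1/3$ for $j\ge4$. Thus $\sum_{j\ge3}(j-2)q_j\le\frac38\cdot\frac94q_1<q_1$. It follows that $\langle J\rangle\le2\Pr(J\ge1)=2m/a\le3m$.

(e) At $a=4/3$ we have $q_1>0.258$ and $q_2>0.31q_1$, so $S>4/3$. ∎

The function $\Omega$ is odd, strictly increasing and unbounded, and $\Omega(1)<1$. Hence there is a unique $s_*>0$ with $\Omega(1+s_*)=1$, or equivalently $m(1+s_*)=s_*$. We define the **critical wind speed** by
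$$W_c=Vw_c,\qquad w_c=|\zeta_1(1+s_*)|=\sqrt{s_*^2+n(1+s_*)^2}\in(0,1).\tag{11}$$
The number $w_c$ depends only on $D$.

Averaging over the bearing replaces $\dot\rho$ by $F(\phi)$ and $\rho\dot\phi$ by $-G(\phi)$. With $s=w\cos\phi$, these functions are
$$F=s-m(1+s)=\Omega(1+s)-1,\qquad G=w\sin\phi+n(1+s).$$
In particular, $F$ has the sign of $s-s_*$. For $s_*<w<w_c$ the averaged motion therefore points outward in a whole sector. The next lemma shows that it still contracts after a change of weight.

**Lemma 4.4.**

(a) If $w<w_c$, there is a smooth $\lambda:\mathbb T\to\mathbb R$ with $F-G\lambda'<0$ everywhere.

(b) If $w\ge w_c$, exactly one angle $\phi_w$ satisfies $G(\phi_w)=0$ and $F(\phi_w)\ge0$. We have $G'(\phi_w)>0$, and $F(\phi_w)=0$ if and only if $w=w_c$. For each open arc $I\ni\phi_w$, there is a smooth $\lambda:\mathbb T\to\mathbb R$ with $F-G\lambda'<0$ outside $I$.

*Proof.* Put $N(s)=s^2+n(1+s)^2$, so that $N(s_*)=w_c^2$. For $s\ge s_*$, Lemma 4.3(c) gives
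$$\tfrac12N'(s)=s+nn'>s-m(1+s)\ge0 .$$
At any zero of $G$ we have $N(s)=w^2$ and $G'=s-w\sin\phi\,n'=\frac12N'(s)$.

If $w<w_c$, every zero of $G$ therefore has $s<s_*$, that is, $F<0$. If $w\ge w_c$, exactly one $s\ge s_*$ solves $N(s)=w^2$. The equations $w\cos\phi_w=s$ and $w\sin\phi_w=-n(1+s)$ then determine $\phi_w$, which has the stated properties. It remains to construct $\lambda$.

*Suppose $G$ has a zero.* Let $E=\mathbb T$ in case (a) and $E=\mathbb T\setminus I$ in case (b). Since $F<0$ at the zeros of $G$ in the compact set $E$, we have $F-MG^2\le-\delta$ on $E$ for some $M,\delta>0$. Set
$$\lambda'=MG-\frac{\alpha_\epsilon}{\sqrt{G^2+\epsilon}},\qquad \alpha_\epsilon=\frac{M\int_{\mathbb T}G}{\int_{\mathbb T}(G^2+\epsilon)^{-1/2}} .$$
This function has mean zero, and $F-G\lambda'\le-\delta+|\alpha_\epsilon|$ on $E$. As $G$ is smooth and has a zero, $\int1/|G|=\infty$. Thus $\alpha_\epsilon\to0$ as $\epsilon\downarrow0$, and a small $\epsilon$ suffices.

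*Suppose $G$ has no zero.* Then $G>0$, because $G(0)>0$. Evaluating at $\phi=-\pi/2$ gives $w<n(1)<1/3$. If $D\le2/5$, Lemma 4.3(e) gives $s_*>1/3$, so $F<0$ and we take $\lambda=0$. If $D\ge2/5$, we take $\lambda=\log G$. Since $1+s>2/3$, Lemma 4.3(d) gives
$$F-G\lambda'=F-G'=-m+w\sin\phi\,n'\le-(1-3w)m<0.\qquad∎$$

### C. A Sharp Recurrence Result

Let $\tau_U=\inf\{t\ge0:Z_t\in U\}$. Our Lyapunov functions use the corrector device from the theory of wide-band noise [11]. Given a smooth $f:\mathbb T\to\mathbb R$, solve
$$A_a\chi=(\cos\theta-m(a))f(\phi)+(\sin\theta-n(a))f'(\phi),\qquad a=1+w\cos\phi .$$
The right side has invariant mean zero, so there is a solution $\chi$ that is smooth on $\mathbb T^2$. Let $\mathcal V_f$ be a smooth function of the state with
$$\mathcal V_f=\rho f(\phi)+\chi(\phi,\theta)\qquad\text{for }\rho\ge1 .$$
Substitution in (3) gives, uniformly in the angles,
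$$\mathcal L\mathcal V_f=Ff-Gf'+O(1/\rho).\tag{12}$$
The derivative $\partial_\psi\mathcal V_f$ is bounded. Hence the martingale part of $\mathcal V_f(Z_t)$ has quadratic variation at most $Ct$, and it is $o(t)$ almost surely. For real $\gamma$ we also have
$$\mathcal Le^{\gamma\mathcal V_f}\le e^{\gamma\mathcal V_f}\,(\gamma\mathcal L\mathcal V_f+C\gamma^2).\tag{13}$$

Let $\Phi_t$ be the flow of $\dot\phi=-G(\phi)$, and put
$$\Pi_t(\phi)=\exp\int_0^tF(\Phi_v\phi)\,dv,\qquad T(\phi)=\int_0^\infty\Pi_t(\phi)\,dt .$$

**Theorem 4.5.** Consider (2) with any $k\ge1/r_d$ and $\sigma>0$. Let $U\subset\mathbb R^2\times\mathbb T$ be nonempty, open and bounded.

(i) If $W<W_c$, there is a unique invariant probability measure $\mu$, and
$$\|P_t(z,\cdot)-\mu\|_{TV}\le Ce^{C\rho_0-ct},\qquad \mathbb E_ze^{c\tau_U}\le Ce^{C\rho_0}.$$
The function $T$ is finite, positive and continuous. Uniformly in the initial angles,
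$$\mathbb E_z\tau_U=\rho_0T(\phi_0)+o(\rho_0)\qquad(\rho_0\to\infty).\tag{14}$$

(ii) If $W=W_c$, then $\mathbb E_z\tau_U\ge c\rho_0^2$ whenever $\phi_0=\phi_w$ and $\rho_0$ is large.

(iii) If $W>W_c$, then from every initial state $X_t/t\to F(\phi_w)e(\phi_w)\ne0$ almost surely.

In particular, a bound $\mathbb E_z\tau_U\le C(1+\rho_0)$ holds for all $z$ if and only if $W<W_c$.

**Corollary 4.6 (Recurrence Time and Wind Limit).** In still air, and in the original units, the mean time to reach $U$ from range $r_0$ is
$$\frac{r_0}{V\,(1-1/S(1))}+o(r_0).$$
The critical speed satisfies
$$W_c<(\sqrt2-1)V,\qquad W_c\le\frac{V^2}{k\sigma^2}.$$
The first bound is asymptotically exact as $D\to0$, and the second as $D\to\infty$.

*Proof of Theorem 4.5(i).* Lemma 4.4(a) gives $F\le G\lambda'-\delta$ for some $\delta>0$. Integrating along the flow,
$$\Pi_t(\phi)\le\exp[-\delta t+\lambda(\phi)-\lambda(\Phi_t\phi)]\le Ce^{-\delta t}.$$
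The smooth positive functions $f_L=\int_0^L\Pi_t\,dt$ therefore converge uniformly to $T$. Differentiating $\Pi_{t+v}(\phi)=\Pi_v(\phi)\Pi_t(\Phi_v\phi)$ at $v=0$ gives $\partial_t\Pi_t=F\Pi_t-G\partial_\phi\Pi_t$. Hence
$$Ff_L-Gf_L'=\Pi_L-1 .$$

Fix $\epsilon\in(0,1/2)$. By (12), we can choose $L$ and then $R\ge1$ so that $|f_L-T|\le\epsilon$, $U\subset\{\rho<R\}$, and $\mathcal V=\mathcal V_{f_L}$ satisfies
$$\mathcal V\ge0,\qquad|\mathcal L\mathcal V+1|\le\epsilon\qquad\text{on }\{\rho\ge R\}.$$
Let $\Lambda=\{\rho\le R\}$ and $\rho_0>R$. Dynkin's formula gives $\mathbb E_z\tau_\Lambda\le\mathcal V(z)/(1-\epsilon)$. The stopped martingale is then bounded in $L^2$, so optional stopping also gives a lower bound:
$$\frac{\mathcal V(z)-C}{1+\epsilon}\le\mathbb E_z\tau_\Lambda\le\frac{\mathcal V(z)}{1-\epsilon}.\tag{15}$$

For small $\gamma>0$, (13) shows that $Y=e^{\gamma\mathcal V}$ satisfies $\mathcal LY\le-\beta Y+C\mathbf 1_\Lambda$ with $\beta>0$. Thus
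$$P_tY\le e^{-\beta t}Y+C,\qquad \mathbb E_ze^{\beta\tau_\Lambda}\le Y(z)\quad(z\notin\Lambda).\tag{16}$$

We use Harris' theorem in the following form [12, Theorem 1.2]. Suppose a kernel $P$ satisfies $PY\le bY+C_0$ with $Y\ge0$ and $0<b<1$. Suppose also that, for some $C_1>2C_0/(1-b)$, the measures $P(z,\cdot)$ with $Y(z)\le C_1$ dominate a common nonzero measure. Then $P$ has a unique invariant probability $\mu$, and $\|P^j(z,\cdot)-\mu\|_{TV}\le Ce^{-cj}(1+Y(z))$.

The sublevel sets of $Y$ are compact. By (16) and Lemma 4.1(b), the theorem applies to $P_t$ for a large $t$. Uniqueness makes $\mu$ invariant for the whole semigroup. The estimate extends to all times because the distance to $\mu$ is nonincreasing.

By Lemma 4.1(a), there are $t_0,p_0>0$ with $P_{t_0}(z,U)\ge p_0$ on $\Lambda$. Starting in $\Lambda$, perform repeated trials: run for time $t_0$, check whether the state is in $U$, and then wait until it is in $\Lambda$. The speed is bounded, so by (16) the duration $\Delta$ of a trial has a uniformly bounded exponential moment. For small $c$,
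$$\sup_{z\in\Lambda}\mathbb E_z[e^{c\Delta};\text{failure}]\le\sup_{z\in\Lambda}\big[(1-p_0)\,\mathbb E_ze^{2c\Delta}\big]^{1/2}<1 .$$
Summing over the number of failures gives $\sup_\Lambda\mathbb E_ze^{c\tau_U}<\infty$. With (16), this proves the exponential moment bound. It also gives $\mathbb E_z\tau_\Lambda\le\mathbb E_z\tau_U\le\mathbb E_z\tau_\Lambda+C$. Divide (15) by $\rho_0$, let $\rho_0\to\infty$, and then let $\epsilon\to0$ to obtain (14). ∎

For the other two parts, take $\alpha>0$ so small that $G(\phi)\sin(\phi-\phi_w)>0$ for $0<|\phi-\phi_w|\le\alpha$. Put
$$g_\alpha(\phi)=\cos(\phi-\phi_w)-\cos\alpha .$$
Suppose $f$ is $g_\alpha$ times a smooth positive function. Since $\chi$ is bounded, for large $M$ we have
$$\{\mathcal V_f\ge M\}\subset\{|\phi-\phi_w|<\alpha,\ \rho\ge cM\}.\tag{17}$$

*Proof of Theorem 4.5(ii).* Here $F(\phi_w)=0$ and the zero of $G$ is simple, so $F/G$ is smooth on the arc $|\phi-\phi_w|\le\alpha$. Choose a smooth $f_0>0$ on $\mathbb T$ with $f_0'/f_0=F/G$ on this arc. Let $f=f_0g_\alpha$ and $\mathcal V=\mathcal V_f$. On the arc,
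$$Ff-Gf'=f_0\,G\sin(\phi-\phi_w)\ge0 .$$
By (12) and (17), $\mathcal L\mathcal V\ge-C/\mathcal V$ on $\{\mathcal V\ge M\}$.

If $\phi_0=\phi_w$ and $\rho_0$ is large, then $v_0=\mathcal V(z)\ge c\rho_0$ and $U\subset\{\mathcal V<v_0/2\}$. Stop the process when $\mathcal V$ reaches $v_0/2$. Up to time $\delta v_0^2$, the drift lowers $\mathcal V$ by at most $2C\delta v_0$. By Doob's inequality, the martingale part exceeds $v_0/4$ in absolute value during this time with probability $O(\delta)$. For a small fixed $\delta$, it follows that $\Pr_z(\tau_U\ge\delta v_0^2)\ge1/2$. ∎

*Proof of Theorem 4.5(iii).* Shrink $\alpha$ so that $F>0$ on the closed arc. Take $f=g_\alpha$ and $\mathcal V=\mathcal V_f$. Then $Ff-Gf'=Fg_\alpha+G\sin(\phi-\phi_w)$ is strictly positive on the closed arc. Hence $\mathcal L\mathcal V\ge\delta>0$ on $\{\mathcal V\ge M\}$ for large $M$.

By (13), for small $\gamma>0$ the process $e^{-\gamma\mathcal V(Z_t)}$ is a supermartingale until $\mathcal V$ reaches $M$. From any state in $O=\{\mathcal V>M+1\}$, the probability of never reaching that level is thus at least $1-e^{-\gamma}$.

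We next show that $O$ is reached from every state with probability bounded below. Take $\lambda$ from Lemma 4.4(b) with $I=\{|\phi-\phi_w|<\alpha/2\}$. For large $R$, the function $\mathcal V_{e^\lambda}$ is nonnegative and has drift at most $-c$ on $\{\rho\ge R,\ \phi\notin I\}$. So the process almost surely reaches
$$\{\rho\le R\}\cup\{\rho\ge R,\ \phi\in\bar I\}.$$
The second set lies in $O$ if $R$ is large. For the first set, note that $G(\phi_w)=0$ gives
$$|F(\phi_w)e(\phi_w)-we(0)|=|\zeta_1(1+w\cos\phi_w)|<1 .$$
Lemma 4.1(a) therefore applies to $O$ with $x'=tF(\phi_w)e(\phi_w)$ and $t$ large.

Let $\mathcal A$ be the event that $\mathcal V(Z_t)>M$ for all large $t$. We have shown that $\inf_z\Pr_z(\mathcal A)>0$. This event is shift invariant, so Lévy's zero–one law gives $\Pr_{Z_t}(\mathcal A)\to\mathbf 1_{\mathcal A}$ almost surely along integer times. Hence $\Pr_z(\mathcal A)=1$ for all $z$.

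On $\mathcal A$ we have $\mathcal V(Z_t)\ge\delta t-o(t)$, so $\rho_t\to\infty$. By (17), $|\phi_t-\phi_w|<\alpha$ eventually. Since $\alpha$ can be arbitrarily small, $\phi_t\to\phi_w$. Finally, (12) with $f=1$ gives $\rho_t=\int_0^tF(\phi_v)\,dv+o(t)$, which proves the claim. ∎

*Proof of Corollary 4.6.* For $w=0$ we have $F=-m(1)$, so $T=1/m(1)$. The first statement follows from (6) and (14).

Lemma 4.3(a) gives $w_c\le1/(2D)$ and $s_*^2<w_c^2\le s_*/(2+s_*)$. The latter forces $s_*<\sqrt2-1$, and then $w_c^2<(\sqrt2-1)/(\sqrt2+1)=(\sqrt2-1)^2$.

As $D\to0$, monotone convergence gives $S(a)\to(1-a^{-2})^{-1/2}$ for $a>1$. Thus $\Omega(a)\to\sqrt{a^2-1}$, and both $s_*$ and $w_c$ tend to $\sqrt2-1$. As $D\to\infty$, we have $S\to1$ uniformly on $[1,\sqrt2]$, and $w_c\ge n(1+s_*)\ge Dq_1/S\sim1/(2D)$. ∎

**Remark 4.7 (The Earlier Time Bound).** Corollary 4.2 of [4] states a bound whose slope in $r_0$ is $k/(V\varepsilon)$, with $k$ and $\varepsilon$ chosen independently of $\sigma$. Since $m(1)\le\langle J\rangle\le1/(2D^2)$, the true slope is at least $2D^2/V$. That bound therefore fails for large $r_0$ whenever $2D^2>k/\varepsilon$. The Lyapunov function of [4] contains a term linear in $\theta$, which jumps when the bearing completes a turn, so Dynkin's formula does not apply to it. No result of [4] is used in our proofs.

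## V. Performance Study

### A. Small Measurement Error in Still Air

Let $w=0$. We measure the error by the distance $d$ from $(\rho,\theta)$ to $(\rho_d,\pi/2)$ in $[0,\infty)\times\mathbb T$. In this subsection, constants depend only on $\rho_d=kr_d$, and in particular not on $D$.

**Theorem 5.1.** Let $W=0$ and $kr_d\ge1$. There are $D_0,M,c,C>0$ such that the following hold for $0<D\le D_0$.

(a) For every initial state,
$$\limsup_{t\to\infty}\mathbb E_z\exp\big[c\min(d_t^2,d_t)/D\big]\le C,$$
and the same bound holds under $\mu$. In particular, $\int d^{\,j}\,d\mu=O(D^{j/2})$ for each fixed $j\ge1$.

(b) In the original units, with $k,V,r_d$ fixed,
$$\mathbb E_\mu(r-r_d)^2=\frac{\sigma^2}{2kV}+O(\sigma^3),\qquad \mathbb E_\mu\dot r^2=\frac{kV\sigma^2}2+O(\sigma^3).$$

(c) If $kr_d\ne\sqrt5$, the set $U_D=\{d\le M\sqrt D\}$ satisfies
$$\mathbb E_z\tau_{U_D}\le C\,[\rho_0+\log(1/D)]\qquad\text{for all }z.$$

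The proof starts from an energy similar to that of [1]. The energy in [1] is shown to decrease for bearings in $[0,\pi]$. Weighting by the range makes ours nonincreasing, without noise, for all bearings. We then add a small cross term, as is customary for Langevin dynamics [13].

*Proof.* Write $\mathcal L=\mathcal L_0+D\partial_\theta^2$ and set
$$p=\rho\cos\theta,\qquad\ell=\rho\sin\theta,\qquad\kappa=(1+\rho^2)^{-1/2}.$$
These are smooth functions of $(X,\psi)$. From (3),
$$\mathcal L_0p=-(1-\ell h)-\ell\cos\theta,\qquad\mathcal L_0\ell=\rho\cos\theta\,(\cos\theta-h).\tag{18}$$

*Step 1: the Lyapunov function.* The energy
$$H=\int_{\rho_d}^\rho(xh(x)-1)\,dx+\rho-\ell$$
satisfies $\mathcal L_0H=-\rho\cos^2\theta$. By the properties in Section III, $H$ is positive except at $(\rho_d,\pi/2)$, where it has a nondegenerate minimum. Also $H\sim\rho^2/2$ at infinity. Writing $\asymp$ for two-sided bounds up to constants,
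$$\sqrt{1+H}\asymp1/\kappa,\qquad\sqrt{1+H}-1\asymp\min(d^2,d).$$

If $\rho_s>0$, choose a smooth $\tilde h$ that equals $h$ outside a small interval around $\rho_s$ on which $|\rho h|,|\rho\tilde h|\le1/2$. If $\rho_s=0$, let $\tilde h=1$. Define
$$y=\kappa(1-\ell\tilde h),\qquad K=\kappa py,\qquad Q=y^2+\kappa\rho\cos^2\theta,$$
$$\mathcal W=\sqrt{1+H}-1+\epsilon K .$$
The function $\mathcal W$ is $C^1$ in $X$ and smooth in $\psi$, including at $X=0$. There $\partial_\psi\mathcal W=0$, so $\mathcal L\mathcal W$ is continuous and the estimates below extend to $\rho=0$.

The choice of $\tilde h$ gives $\kappa y(1-\ell h)\ge y^2/3$. The functions $y,\tilde h,\tilde h'$ are bounded, $\kappa\rho\le1$ and $|\kappa'|\le\kappa$. Hence (18) gives $|\mathcal L_0(\kappa y)|\le C\kappa|\cos\theta|$, and
$$\mathcal L_0K\le-\tfrac13y^2+\kappa\rho|y\cos\theta|+C\kappa\rho\cos^2\theta\le-\tfrac16y^2+C\kappa\rho\cos^2\theta .$$
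We also have $|K|\le C\min(d^2,1)$, $K_\theta=-\kappa\ell y-\kappa^2p^2\tilde h$ and $H_\theta=-p$. For small fixed $\epsilon>0$, it follows that
$$\mathcal W\asymp\min(d^2,d),\qquad\mathcal L_0\mathcal W\le-cQ,\qquad\mathcal W_\theta^2\le CQ,\qquad|\mathcal W_{\theta\theta}|\le C.\tag{19}$$

*Step 2: the drift inequality.* The function $Q$ equals $1$ at $\rho=0$ and tends to $1$ at infinity. Its zeros are $(\rho_d,\pi/2)$ and the points $(\rho,3\pi/2)$ with $\rho h=-1$. At the latter points,
$$\mathcal W_{\theta\theta}=-\frac{\rho}{2\sqrt{1+H}}+O(\epsilon)<0$$
if $\epsilon$ is small enough. Thus the noise lowers $\mathcal W$ at the unwanted orbits.

By (19), for small fixed $\gamma>0$,
$$\Xi:=\mathcal L\mathcal W+\gamma\mathcal W_\theta^2\le-cQ+D\mathcal W_{\theta\theta}.$$
On fixed small neighborhoods of the unwanted orbits, this is at most $-c(Q+D)$. Outside those neighborhoods $Q\ge c\min(d^2,1)$, because $(y,\cos\theta)$ are local coordinates at $(\rho_d,\pi/2)$. Choosing $M$ large and $D_0\le\min(M^{-2},1/2)$, we obtain
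$$\Xi\le-c(Q+D)\ \text{ outside }U_D,\qquad \Xi\le CD\ \text{ and }\ \mathcal W\le CD\ \text{ on }U_D.\tag{20}$$

*Step 3: proof of (a).* For $Y=e^{\gamma\mathcal W/D}$, (20) gives
$$\mathcal LY=\frac\gamma DY\,\Xi\le-cY+C .$$
Hence $P_tY\le e^{-ct}Y+C$. Applying Theorem 4.5(i) to truncations of $Y$ gives $\int Y\,d\mu\le C$. Part (a) now follows from (19).

*Step 4: proof of (b).* Put $x=\rho-\rho_d$ and $v=\theta-\pi/2\in(-\pi,\pi]$. Near the desired orbit,
$$\mathcal L_0x=v+O(d^2),\qquad\mathcal L_0v=-x-v+O(d^2).$$
Multiply $x^2$, $xv$ and $v^2$ by a smooth cutoff that is supported near this orbit and equals $1$ on a smaller neighborhood. Applying $\mathcal L$ to the three products gives, respectively,
$$2xv,\qquad v^2-x^2-xv,\qquad2D-2v^2-2xv,$$
each up to an error bounded everywhere by $Cd^3$. The generator of each product has $\mu$-mean zero. By (a), $\mathbb E_\mu xv=O(D^{3/2})$, and both $\mathbb E_\mu v^2$ and $\mathbb E_\mu x^2$ equal $D+O(D^{3/2})$. Since $r-r_d=x/k$ and $\dot r=V\sin v$, this proves (b).

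*Step 5: proof of (c).* Each zero of $Q$ is a critical point of $H$ and of $K$, hence of $\mathcal W$. Let $\omega_i$ be the values of $\mathcal W$ at these points, of which there are at most three. If $\rho_d\ne\sqrt5$, then $(y,\cos\theta)$ are local coordinates at each of them. Therefore
$$Q\ge c\min\Big(1,\min_i|\mathcal W-\omega_i|\Big)\qquad\text{everywhere}.$$
Define $\Theta$ on $[0,\infty)$ by $\Theta(0)=0$ and
$$\Theta'(\xi)=1+\sum_i\big[(\xi-\omega_i)^2+(D/\gamma)^2\big]^{-1/2}.$$
Then $D|\Theta''|\le\gamma\Theta'$ and $\Theta'(\mathcal W)(Q+D)\ge c$. Outside $U_D$, (20) gives
$$\mathcal L\,\Theta(\mathcal W)\le\Theta'(\mathcal W)\,\Xi\le-c .$$
Finally, $0\le\Theta(\xi)\le C[\xi+\log(1/D)]$ and $\mathcal W\le C(1+\rho)$. Dynkin's formula yields (c). ∎

**Remark 5.2 (The Logarithm Is Needed).** Let $kr_d>\sqrt5$ and start on a counterclockwise orbit. The drift of $(\rho,\theta)$ vanishes there and is $L$-Lipschitz on a fixed neighborhood. Until that neighborhood is left, Gronwall's inequality bounds the displacement by $\sqrt{2D}\,e^{Lt}\sup_{v\le t}|B_v|$. With probability tending to one as $D\to0$, leaving therefore takes longer than $(4L)^{-1}\log(1/D)$.

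### B. Measurement Error With Stronger Wind

The wind experiments in [4] use $V=1$, $\sigma=1/2$ and $W=1/4$, so that $D=k/8$ in (2). For admissible $k\le5$ we have $q_1(5/4)>1/4$, hence $w_c>s_*>1/4$ and the loop is ergodic. For $k>16$, Corollary 4.6 gives $w_c<1/4$ and the UAV is lost. A large gain can thus be harmful even in continuous time.

No gain allows (1) to withstand a wind of $(\sqrt2-1)V$. Capping its range term removes this limit when the noise is small.

**Corollary 5.3 (Capped Control).** Let $0<\bar w<1$ and $kr_d(1-\bar w)>1$. Replace $h$ in (1) by $\min(h,1-\bar w)$, which leaves the control unchanged near the desired orbit. If $m(1)>\bar w$, then for every $W\le\bar wV$ the loop is exponentially ergodic, and $\mathbb E_z\tau_U\le C(1+\rho_0)$ for each nonempty open $U$. The condition $m(1)>\bar w$ holds for all sufficiently small $\sigma$.

*Proof.* The cap is inactive near $\rho_d$ because $h(\rho_d)=1/\rho_d<1-\bar w$. Lemma 4.1 is unaffected. Formula (12) holds with $m$ and $n$ evaluated at $a=1-\bar w+w\cos\phi\le1$. Now
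$$F=\Omega(a)-(1-\bar w)\le\bar w-m(1)<0,$$
so the proof of Theorem 4.5(i) applies with $\lambda=0$. As $D\to0$, $S(1)$ increases to $\sum_j\binom{2j}j4^{-j}=\infty$, so $m(1)\to1$. ∎

## VI. Conclusion and Future Work

For the law of [4], we have found the exact range of constant winds in which the mean recurrence time is linear in the initial range, for every admissible gain and positive noise level. In that range the loop is exponentially ergodic, and above its endpoint the UAV escapes at a positive speed. In still air with small noise, the error has the size of the noise in every moment.

Several questions remain. At $W=W_c$ we have a quadratic lower bound on the mean time, but we have not decided whether the process is recurrent. Theorem 5.1(c) omits the gain $k=\sqrt5/r_d$, at which the two unwanted orbits merge. It would also be useful to find the steady-state error in wind, and to treat sampled control and noisy range measurements.
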